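# On the Number of Statistics Needed for the Size of Error Ball in DNA Storage Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact sizes of error balls are known for several channels that combine two of the three errors of DNA storage: substitutions, deletions and insertions. Each formula uses a few statistics of the center that can be accumulated in one pass, such as its number of runs. We study how much information any such formula must carry along a center of length $n$ over a fixed alphabet. For every channel with $r$ edits of at most two types, $O(r^4\log n)$ bits suffice. With all three types, the worst channel with at most $r$ edits needs $2^{\Theta(r)}\log n$ bits when $n$ is large. Specifically, consider $p$ substitutions, $s$ deletions and $t\ge3$ insertions, where $p\ge2t$, $s\ge15t$, and $p$ and $s+t$ are even. Then $\big(\binom{p/2-1}{t-3}-o(1)\big)\log n$ bits are necessary. Moreover, some channel with $O(\log n)$ edits requires $\Omega(n/\log^5n)$ bits.

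## I. Introduction

A strand stored in DNA is read through many copies, each of which may suffer substitutions, deletions and insertions. Recovering the strand from these copies is Levenshtein's sequence reconstruction problem [2]. Its basic object is the error ball, the set of all copies that a given strand can produce.

For mixed errors, the size of this ball depends on its center. Sala and Dolecek [3] found it for one deletion and one insertion. Balls with substitutions and a single deletion or insertion were treated in [4], [5]. Abbasian, Mirmohseni and Nasiri Kenari [1] obtained $q$-ary formulas for the single-deletion double-insertion, single-deletion double-substitution and single-insertion single-substitution channels. Among the cases they left open is a channel with all three types of error. Extremal sizes were studied in [6], and Pi and Zhang [7] determined the minimum for every channel. For the related edit-distance ball, Touzet [8] computed the size in linear time using an automaton that is exponential in the radius.

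All the formulas of [1], [3]–[5] concern at most two types of error. Each is a function of a few statistics, such as the number of runs or a sum over alternating segments, that can be accumulated from left to right. We know of no earlier lower bound on how the number of such statistics must grow with the number of edits.

In this paper we show that the third type of error changes this growth from polynomial to exponential. The lower bound allows arbitrary statistics and an arbitrary formula, provided that the statistics are maintained in one pass.

The reason is as follows. In a periodic region, two alignments can run one period apart. If the period word changes slowly, the costs of crossing from one alignment to the other form a staircase in the plane of insertions and substitutions. Membership in the ball depends on how the staircases of two distant regions fit together, and there are exponentially many staircases. An inclusion-exclusion argument isolates this interaction in the size of the ball. With two types of error, there is no trade-off between insertions and substitutions.

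Section II gives the definitions. Section III proves the upper bound and Section IV the lower bound. Section V lists what remains open.

## II. Definitions and Preliminaries

### A. Definitions

Let $\Sigma_q=\{0,\dots,q-1\}$ with $q\ge2$. As in [1], $\mathcal B_{p,s,t}(x)$ is the set of sequences obtained from $x\in\Sigma_q^n$ by at most $p$ substitutions, exactly $s$ deletions and exactly $t$ insertions. We abbreviate it to $\mathcal B(x)$, put $r=p+s+t$, and assume $1\le r\le n$. We write $x\preceq y$ if $x$ is a subsequence of $y$. Logarithms are binary.

**Definition 1.** Two prefixes $u,u'\in\Sigma_q^i$ are *equivalent* if $|\mathcal B(uv)|=|\mathcal B(u'v)|$ for all $v\in\Sigma_q^{n-i}$. The *memory* $\mathcal M_{p,s,t}(n)$ is the logarithm of the largest number of equivalence classes over $0\le i\le n$.

This is the Myhill–Nerode equivalence. Suppose that $|\mathcal B(x)|$ is a function of some counters that are updated symbol by symbol, each taking at most $n^c$ values. Prefixes with equal counters are equivalent, so there are at least $\mathcal M_{p,s,t}(n)/(c\log n)$ counters. Conversely, the class of a prefix can itself be updated symbol by symbol. The definition measures information and ignores the cost of the updates.

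**Definition 2.** An *alignment* $\pi$ of $x$ with $y$ is a lattice path from $(0,0)$ to $(|x|,|y|)$. Its steps are deletions $(1,0)$, insertions $(0,1)$, and diagonal steps, which are matches or substitutions. The *offset* of a point $(i,j)$ is $i-j$.

The *weight* of $\pi$ is $(\iota(\pi),\phi(\pi))$, where $\iota$ counts insertions and $\phi$ counts insertions and substitutions together. Weights are compared coordinatewise. When $|x|=n$ and $|y|=n-s+t$, the alignment is *admissible* if its weight is at most $(t,p+t)$.

An admissible alignment has at most $s$ deletions and at most $r$ edits. Its offsets lie in $[-t,s]$.

### B. Preliminaries

The following facts are standard.

**Lemma 1.**

(i) $y\in\mathcal B(x)$ if and only if there is an admissible alignment of $x$ with $y$.

(ii) If one of two sequences is a subsequence of the other, an alignment whose edits are all deletions, or all insertions, has minimum weight.

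(iii) If two sequences have a common prefix or suffix, any alignment can be changed to match it symbol by symbol without increasing the weight.

*Proof:* (i) Necessity is clear. Conversely, replace $t-\iota$ diagonal steps, substitutions first, by a deletion and an insertion each. This leaves $t$ insertions, $s$ deletions and at most $p$ substitutions, and it keeps every point of the path.

(ii) Every alignment has $\phi\ge\iota\ge\max(0,|y|-|x|)$.

(iii) If equal first symbols are not paired by a diagonal step, at least one of them is unpaired. Pair them, releasing the partner of the other if necessary. Neither the number of diagonal steps nor the number of matches decreases. Now iterate. ∎

## III. The Upper Bound and Channels with Two Types of Error

**Theorem 1.** Let $\mu=\min(s,t)$. Then
$$\mathcal M_{p,s,t}(n)=O\!\left(r^3\binom{p+\mu+2}{\mu+1}\log(qn)\right).$$
In particular, if one of $p,s,t$ is zero, then $\mathcal M_{p,s,t}(n)=O(r^4\log(qn))$.

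The proof uses the fact that cheap alignments can stay apart only in periodic regions. This idea is familiar from edit-distance sketching [9], [10].

*Proof:* Call a sequence *aperiodic* if it is longer than $r$ and has no period in $[1,r]$. Two occurrences of an aperiodic sequence start more than $r$ positions apart.

Given a prefix $u$, remove its shortest aperiodic suffix, and repeat this up to $(r+1)^2$ times in total. Each removed piece is one symbol followed by a sequence with a period at most $r$. It is therefore described by $O(r\log(qn))$ bits. If the process stops early, the remainder also has such a description, and we record $u$ completely.

Otherwise $u=u_0z_1\cdots z_{r+1}$, where each $z_i$ consists of $r+1$ aperiodic pieces. We record $z_1,\dots,z_{r+1}$ and put $u_i=u_0z_1\cdots z_i$.

Say that $y$ *shows* $z_i$ if an occurrence of $z_i$ in $y$ ends at position $|u_i|-d$ for some $d\in[-t,s]$. Such a $d$ is unique. Let $Y_{i,d}$ be the set of sequences of length $|u_i|-d$ that end in $z_i$ and show no $z_j$ with $j<i$. Every $y\in\mathcal B(uv)$ shows some $z_i$, because there are at most $r$ edits. Since $|z_i|>r$, it has exactly one factorization $y=y'y''$ with $y'$ in some $Y_{i,d}$.

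Any admissible alignment leaves a piece of this $z_i$ unedited, and by aperiodicity it has offset $d$ there. By Lemma 1(iii) and the proof of Lemma 1(i), we may assume that it passes through $(|u_i|,|y'|)$ and has at most $p$ substitutions.

For $\max(0,-d)\le j\le\min(t,s-d)$, let $f_{y'}(j)$ be the least number of substitutions in an alignment of $u_i$ with $y'$ having at most $j$ insertions. Replace values above $p$ by $\infty$. Given $v$ and the recorded sequences, membership of $y'y''$ in the ball depends only on $i,d,f_{y'}$ and $y''$.

It therefore suffices to record, for each $i,d$ and $f\not\equiv\infty$, the number of $y'\in Y_{i,d}$ with $f_{y'}=f$. Each number is at most $(qn)^{O(r)}$. There are at most $(r+1)^2$ pairs $(i,d)$. Finally, $f$ is a nonincreasing function from at most $\mu+1$ points to $p+2$ values, so there are at most $\binom{p+\mu+2}{\mu+1}$ choices for it. ∎

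## IV. The Lower Bound for Channels with Three Types of Error

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $q\ge2$, $t\ge3$, $p\ge2t$ and $s\ge15t$, with $p$ and $s+t$ even. Put
$$R=\binom{p/2-1}{t-3}.$$
For all integers $1\le R'\le R$, $\Lambda\ge1$ and $n\ge Cr^5R'\Lambda$,
$$\mathcal M_{p,s,t}(n)\ge R'\log(\Lambda+1).$$
In particular, $\mathcal M_{p,s,t}(n)\ge(R-o(1))\log n$ as $n\to\infty$.

**Corollary 1.** Fix $q\ge2$.

(i) For large $r$ and $n\ge n_0(r)$, the largest memory of a channel with at most $r$ edits is $2^{\Theta(r)}\log n$.

(ii) For the channels of Theorem 2 and $n\ge n_0(r)$,
$$\log\frac{\mathcal M_{p,s,t}(n)}{\log n}=t\log\frac pt+O(t+\log r).$$

(iii) For every large $n$, some channel with $O(\log n)$ edits has memory $\Omega(n/\log^5n)$.

*Proof:* The upper bounds follow from Theorem 1. For (ii), use $R\ge(p/(2t))^{t-3}$. For (i) and (iii), use the channel $(4t,15t,t)$, for which $R\ge2^{t-3}$. In (iii), take $t=\lceil\log n\rceil+3$, $\Lambda=1$ and $R'=\lfloor n/(Cr^5)\rfloor$. ∎

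We now construct the centers. Put
$$m=t-2,\quad G=\frac{s+t}2,\quad g=G-m,\quad k=m+p,$$
$$h=2(r+1)^2,\quad H=10h,\quad N=(r+3)H.$$
Then
$$g>7t,\qquad G<2g,\qquad s=2g+t-4.\tag{1}$$

**Definition 3.** A *template* is a word $\tau$ with $m$ letters $\mathsf E$ and $p$ letters $\mathsf S$. It defines *blocks* $w_0,\dots,w_k$, starting from $w_0=10^{g-1}$. To obtain $w_i$ from $w_{i-1}$, append a $0$ if $\tau_i=\mathsf E$, and complement the second bit if $\tau_i=\mathsf S$. Thus $w_k=10^{G-1}$.

For $\alpha,\beta\in\{0,1\}$, define the *gadget*
$$\Gamma(\tau,\alpha,\beta)=w_0^{N+\alpha}w_1^N\cdots w_{k-1}^Nw_k^{N+\beta}.$$
A *wall* is $W^N$, whose block is $W=10^r$. Walls and the displayed powers are called *stretches*.

Every block $w$ occurs in a power of $w$ only at block boundaries.

Let $\mathcal T$ be a set of templates and $\lambda\in\{0,\dots,\Lambda\}^{\mathcal T}$. For each $\tau\in\mathcal T$, the *left group* contains

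- $\lambda_\tau$ copies of each of $\Gamma(\tau,0,0)$ and $\Gamma(\tau,1,1)$;
- $\Lambda-\lambda_\tau$ copies of each of $\Gamma(\tau,0,1)$ and $\Gamma(\tau,1,0)$.

The *right group* is defined in the same way from $\mathcal T'$ and $\lambda'$. The center $X=X(\lambda,\lambda')$ lists the left group and then the right group, with one wall between consecutive gadgets and one at each end. It is padded with zeros to length $n$. The lengths of the two groups do not depend on $\lambda,\lambda'$.

*Proof of Theorem 2:* Lemmas 3 and 5 below give
$$|\mathcal B(X)|=f(\lambda)+f'(\lambda')+\sum_{\tau\in\mathcal T,\,\tau'\in\mathcal T'}\lambda_\tau K(\tau,\tau')\lambda'_{\tau'}\tag{2}$$
for some functions $f,f'$. Here $K$ is a matrix indexed by all templates and depending only on $p,s,t$. By Lemma 6, its rank is at least $R$.

Choose $\mathcal T,\mathcal T'$ to index a nonsingular $R'\times R'$ submatrix. There are $8R'\Lambda$ gadgets, and each gadget or wall has length $O(r^5)$, so the construction fits in length $n$.

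Suppose that the prefixes ending with the left groups for $\lambda$ and $\tilde\lambda$ are equivalent. Taking $\lambda'=0$ in (2) gives $f(\lambda)=f(\tilde\lambda)$. Taking unit vectors then gives $\lambda=\tilde\lambda$. Hence there are at least $(\Lambda+1)^{R'}$ classes. ∎

To prove (2), we cut alignments at prescribed positions.

**Definition 4.** For $1\le j\le r+2$, place a *mark of index $j$* at the following block boundaries of $X$:

- $jH$ blocks from the left end of each wall;
- $jH$ blocks from the right end of the first stretch of each gadget;
- $jH$ blocks from the left end of the last stretch of each gadget.

The gadget marks of index $r+2$ are the *outer* marks. The marks of index $j$ form five *families*. Family $(0,j)$ consists of the wall marks. Families $(1,j)$ and $(2,j)$ consist of the marks in the first and last stretches of the left group. Families $(3,j)$ and $(4,j)$ are defined likewise for the right group.

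Fix $y\in\Sigma_q^{n-s+t}$. A *pin* at a mark $\xi$ with block $w$ is a point $(\xi,\kappa)$ such that an occurrence of $w$ in $y$ ends at position $\kappa$. In the last stretch of a gadget, we require instead that one starts at $\kappa+1$.

Consider a block boundary $\xi$ at least $H$ blocks from the ends of a stretch with block $w$. It is *quiet* if $y_{[\xi-h,\xi+h]}$ is a substring of a power of $w$. Pins at such boundaries are defined as at marks.

**Lemma 2.** Let $y\in\mathcal B(X)$.

(i) For some $j\le r+1$, all marks of index $j$ are quiet.

(ii) If $\xi$ is quiet, any admissible alignment can be changed within distance $h$ of $\xi$, without increasing its weight, to pass through a pin at $\xi$.

(iii) The pins at a quiet $\xi$ that lie on admissible alignments have offsets congruent modulo $|w|$. In a wall there is exactly one such pin.

*Proof:* (i) Fix an admissible alignment. The neighborhoods of radius $2h$ of the marks are disjoint. For one of the first $r+1$ indices, none of these neighborhoods contains an edit. All offsets have absolute value at most $r$, so the marks of that index are quiet.

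(ii) One of the $r+1$ blocks on each side of $\xi$ is unedited. The images of these two blocks lie in the periodic window of $y$. From the start of the first to the end of the second, both sequences are powers of $w$. Align these powers by deleting or inserting whole blocks, and apply Lemma 1(ii).

(iii) These pins lie at block boundaries of the periodic window, and $|W|>s+t$. ∎

For a set $I$ of families, let $\eta_I(y)$ count the choices of one pin at every mark of $I$ such that some admissible alignment passes through all the chosen pins. Thus $\eta_\emptyset$ is the indicator of $\mathcal B(X)$. Define
$$\chi(y)=\sum_{I\subseteq\{1,2,3,4\}\times\{1,\dots,r+2\}}(-1)^{|I|}\eta_I(y).$$

**Lemma 3.** The difference $|\mathcal B(X)|-\sum_y\chi(y)$ is the sum of a function of $\lambda$ and a function of $\lambda'$.

*Proof:* It suffices to show that, for each nonempty $I$ in the definition of $\chi$, the sum $\sum_y\eta_I(y)$ is independent of $\lambda$ or of $\lambda'$.

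By Lemma 2, adding a quiet wall family to a set of families does not change its count. Hence, for every $y$,
$$\sum_{I_0\subseteq\{0\}\times\{1,\dots,r+2\}}(-1)^{|I_0|}\eta_{I\cup I_0}(y)=0.$$
We may therefore assume that $I$ also contains a wall family.

Cut $X$ at the marks of $I$ and cut $y$ at the pins. Then $\sum_y\eta_I(y)$ counts tuples of sequences, one for each piece of $X$, subject to three conditions. They begin or end with the blocks prescribed by the pins, their total length is $n-s+t$, and they have alignments with the pieces of total weight at most $(t,p+t)$. This count depends only on the multiset of pieces with their prescriptions.

If $I$ contains some $(1,j)$, the left group affects this multiset only through its multiset of values $\alpha$ and its multiset of pairs $(\tau,\beta)$. Neither depends on $\lambda$. The other three cases are symmetric. ∎

We next describe the sequences on which $\chi$ can be nonzero.

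**Definition 5.** For a gadget $\Gamma=\Gamma(\tau,\alpha,\beta)$, put $u=W^{H/2}w_0^{H+\alpha}$ and $\bar u=w_k^{H+\beta}W^{H/2}$.

An *opening of excess $a$* is a sequence $z$ that does not begin with $u$ and satisfies
$$uw_0^{H/2}\preceq z\preceq uw_0^{H/2+1},\qquad |z|=|uw_0^{H/2}|+a.$$
A *closing of excess $b$* is a sequence $\bar z$ that does not end with $\bar u$ and satisfies
$$w_k^{H/2}\bar u\preceq\bar z\preceq w_k^{H/2+1}\bar u,\qquad|\bar z|=|w_k^{H/2}\bar u|+b.$$
Necessarily $a,b\ge1$. With $N'=N-3H/2-1$, a *pattern* for $\Gamma$ is a sequence
$$z\,w_0^{N'}\,v_1w_1^{N-1}v_2\cdots w_{k-1}^{N-1}v_k\,w_k^{N'}\,\bar z,$$
where each $v_i$ is either *old* ($v_i=w_{i-1}$) or *new* ($v_i=w_i$). Let $c$ count the new $v_i$ with $\tau_i=\mathsf E$. The pattern is shorter than $W^{H/2}\Gamma W^{H/2}$ by $G-a-b-c$.

A sequence is *special* if it is obtained from $X$ by replacing $W^{H/2}\Gamma W^{H/2}$ with a pattern for one gadget in each group, and it has length $n-s+t$. Using primes for the right group, the length condition is
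$$a+b+c+a'+b'+c'=2t.\tag{3}$$

A pattern has two natural alignments with the substring it replaces. The *lower* one uses only insertions for $z$, aligns each $v_i$ with $w_{i-1}$, and uses only deletions for $\bar z$. The *upper* one uses only deletions for $z$, aligns each $v_i$ with $w_i$, and uses only insertions for $\bar z$. Between $z$ and $\bar z$, the upper one is one block ahead in $X$. Their weights $L_i$ and $U_i$ at $v_i$ are as follows.

| | $\mathsf E$, old | $\mathsf E$, new | $\mathsf S$, old | $\mathsf S$, new |
|---|---|---|---|---|
| $L_i$ | $(0,0)$ | $(1,1)$ | $(0,0)$ | $(0,1)$ |
| $U_i$ | $(0,0)$ | $(0,0)$ | $(0,1)$ | $(0,0)$ |

Their total weights are
$$P_{\mathsf L}=(a,a)+\sum_iL_i,\qquad P_{\mathsf U}=(b,b)+\sum_iU_i.$$
One can also cross from the lower alignment to the upper one by deleting a block $w_i$, for any $0\le i\le k$. This has total weight
$$Q_i=(a+b,a+b)+\sum_{l\le i}L_l+\sum_{l>i}U_l.$$

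For a special sequence and $Z,Z'\subseteq\{\mathsf U,\mathsf L\}$, let $F(Z,Z')=1$ if $P+P'\le(t,p+t)$ for some
$$P\in\{Q_0,\dots,Q_k\}\cup\{P_\zeta:\zeta\in Z\},\qquad P'\in\{Q'_0,\dots,Q'_k\}\cup\{P'_\zeta:\zeta\in Z'\}.$$
Otherwise let $F(Z,Z')=0$.

**Lemma 4.** If $y$ is not special, then $\chi(y)=0$. If $y$ is special, then
$$\chi(y)=\sum_{Z,Z'}(-1)^{|Z|+|Z'|}F(Z,Z').\tag{4}$$

*Proof:* See Appendix A. ∎

Let $o_a(\alpha)$ and $\bar o_b(\beta)$ be the numbers of openings and closings of the given excess. Put $\Delta_a=o_a(1)-o_a(0)$ and $\bar\Delta_b=\bar o_b(1)-\bar o_b(0)$. Let $\Psi_{a,b,a',b'}(\tau,\tau')$ be the sum of the right side of (4) over all old/new choices satisfying (3). Define
$$K(\tau,\tau')=\sum_{a,b,a',b'\ge1}\Delta_a\bar\Delta_b\Delta_{a'}\bar\Delta_{b'}\,\Psi_{a,b,a',b'}(\tau,\tau').$$

**Lemma 5.** The sum $\sum_y\chi(y)$ equals $\sum_{\tau,\tau'}\lambda_\tau K(\tau,\tau')\lambda'_{\tau'}$ plus an affine function of $(\lambda,\lambda')$.

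*Proof:* A special sequence determines the data in Definition 5. Its first disagreements with $X$ from the left and from the right identify the two gadgets. Since $a\le2t<g$, the phase of $w_0^{N'}$ determines $a$. The blocks $v_i$ can then be read in order, and the phase of the next wall determines $b$. The same applies to the right gadget.

By Lemma 4, a pair of gadgets thus contributes
$$\sum_{a,b,a',b'}o_a(\alpha)\bar o_b(\beta)\,o_{a'}(\alpha')\bar o_{b'}(\beta')\,\Psi_{a,b,a',b'}(\tau,\tau').$$
The sum of $o_a(\alpha)\bar o_b(\beta)$ over the left gadgets with template $\tau$ is a constant plus $\lambda_\tau\Delta_a\bar\Delta_b$. The same holds on the right. ∎

**Lemma 6.** The rank of $K$ is at least $R$.

*Proof:* See Appendix B. ∎

## V. Concluding Remarks

The economy of the formulas in [1] extends to every channel with two types of error, in the sense that polynomially many one-pass statistics determine the ball size. It cannot extend to all channels with three types of error.

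Theorem 1 is an information bound and does not provide closed formulas. Theorem 2 is informative only when the number of edits is large, so it does not obstruct the three-edit cases left open in [1]. It also assumes that deletions greatly outnumber insertions. We have not determined the memory of the balanced channel $p=s=t$, or the exact base of the exponential in Corollary 1(i).

## Appendix A: Proof of Lemma 4

If $y\notin\mathcal B(X)$, then $\chi(y)=0$. If such a $y$ is special, $F$ vanishes too, because it is defined by weights of actual alignments. So let $y\in\mathcal B(X)$.

Fix an index $j$ as in Lemma 2(i). For special $y$ we take $j=1$. This is allowed because the natural alignments have offsets of absolute value at most $r$ and no edits near these marks.

By Lemma 2, we may restrict attention to alignments that pass through pins at all marks of index $j$. Those in the walls are unique, and we call them *wall pins*. The wall pin between the two groups divides an alignment into a left and a right *half*. Any left half can be joined to any right half.

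**Step 1: Fixing the other pins.** Let $\Pi$ be a choice of pins for a set $I'$ of gadget families with indices other than $j$. Let $T(\Pi)$ be the set of quadruples of pin choices for $(1,j),\dots,(4,j)$ that lie together with $\Pi$ on an admissible alignment. Write $T_J$ for its projection on $J\subseteq\{1,2,3,4\}$. By Lemma 2(ii),
$$\chi(y)=\sum_{I',\Pi}(-1)^{|I'|}\chi_\Pi,\qquad\text{where }\chi_\Pi=\sum_J(-1)^{|J|}|T_J|.\tag{5}$$
If a coordinate is constant on $T(\Pi)$, then $\chi_\Pi=0$. In Steps 2–4 we assume $\chi_\Pi\ne0$ and consider only halves of admissible alignments through $\Pi$.

**Step 2: Three types of halves.** Call a gadget *heavy* if the offset increases by at least $g-2t$ between its adjacent wall pins. Inside a gadget, measure offsets from the preceding wall pin.

If two different pins are used at a quiet mark, one has offset at least $g-t$, so the gadget is heavy. Thus each group has a heavy gadget. By (1), $3(g-2t)>s$, so each group has exactly one. Its offset increase is at most $s-(g-2t)<g+3t$. All offsets within it therefore lie in
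$$[-t,\,g+4t).\tag{6}$$

This interval is shorter than $2g$. Hence exactly two pins, one block apart, are used at each of the two marks of index $j$ in a heavy gadget. The lower pin has offset below $4t$, and the upper pin has offset at least $g-t$. Within the gadget, offsets are below $5t$ before a lower pin, and at least $g-2t>5t$ after an upper pin.

A half therefore has one of three types: $\mathsf U$ (upper at both marks), $\mathsf C$ (lower, then upper), or $\mathsf L$ (lower at both).

For sets $A,A'$ of types, let $[A,A']$ be $1$ if some admissible alignment through $\Pi$ has left type in $A$ and right type in $A'$, and $0$ otherwise. Write sets by listing their elements, and extend the bracket bilinearly to formal sums of sets. The first mark splits the types into $\mathsf U$ and $\mathsf{CL}$, and the second into $\mathsf{UC}$ and $\mathsf L$. Therefore
$$\chi_\Pi=[\Omega,\Omega],\qquad\text{where }\Omega=\mathsf{UCL}-\mathsf{UC}-\mathsf{CL}+\mathsf C.\tag{7}$$

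**Step 3: Two inequalities.** Let $\nu,\nu'$ be the offset increases along the left and right halves. Then
$$(G-\nu)+(G-\nu')=2t.\tag{8}$$
Let $\pi$ be a left half of type $\mathsf L$, and $\pi^*$ a left half of another type. The *gap* is the offset of $\pi^*$ minus that of $\pi$. It is $0$ at the wall pins and $G$ at the second mark of index $j$ in the heavy gadget.

The two halves thus have at least $2G$ *indels*, meaning insertions or deletions, in total. A left half has $2\iota+\nu$ indels, so
$$\iota(\pi)+\iota(\pi^*)\ge G-\nu.\tag{9}$$

Now let $\pi^*$ have type $\mathsf U$. Call a block *calm* if $\pi$ leaves it unedited and $\pi^*$ matches its image, without edits, to a substring of the same stretch. Among any $4r+1$ consecutive blocks of a stretch, one is calm. Indeed, edits exclude at most $2r$ blocks, and closeness to the ends excludes at most $2r$. The gap at the image of a calm block $w$ is a multiple of $|w|$.

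Choose a calm block in each stretch of the heavy gadget. In the two end stretches, choose it among the $H/2$ innermost blocks. By Step 2 the gap there lies strictly between $0$ and $2g$, so in stretch $i$ it equals $|w_i|$.

Between the chosen blocks of stretches $i-1$ and $i$, the halves $\pi$ and $\pi^*$ align the same part of $y$ with
$$w_{i-1}^{e+1}w_i^{e'}\qquad\text{and}\qquad w_{i-1}^{e}w_i^{e'+1},\tag{10}$$
respectively, for some $e,e'$. If $\tau_i=\mathsf S$, these two sequences are distinct and have equal length. The two halves then have a substitution or at least two indels there. These edits are additional to the $2G$ indels needed to change the gap. Hence the number of substitutions plus half the number of indels is at least $G+p$, that is,
$$\phi(\pi)+\phi(\pi^*)\ge G-\nu+p.\tag{11}$$
Both inequalities hold for right halves with $\nu'$ in place of $\nu$.

**Step 4: Equality holds.** Write
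$$\Omega=(\mathsf{UCL}-\mathsf{UC}-\mathsf L)-(\mathsf{CL}-\mathsf C-\mathsf L).$$
By (7), there are $A,A'\in\{\mathsf{UC},\mathsf C\}$ with
$$[A\mathsf L-A-\mathsf L,\;A'\mathsf L-A'-\mathsf L]\ne0.$$
The bracket defines a bipartite graph between $\{A,\mathsf L\}$ and $\{A',\mathsf L\}$. An isolated vertex would make this expression zero, so the graph has a perfect matching.

We obtain two admissible alignments such that, on each side, exactly one of their halves has type $\mathsf L$. Together they have at most $2t$ insertions. By (8), equality holds in (9) on both sides.

Let $\pi,\pi^*$ be their left halves, with $\pi$ of type $\mathsf L$. We can also write $\Omega=(\mathsf{UCL}-\mathsf{CL})-(\mathsf{UC}-\mathsf C)$. Since $\chi_\Pi\neq0$, there is therefore a left half $\pi^\circ$ of type $\mathsf U$ whose weight is not greater than or equal to that of any half of type $\mathsf C$.

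Suppose that $\pi^*$ has type $\mathsf C$. By (9), $\iota(\pi^*)\le\iota(\pi^\circ)$, so $\phi(\pi^*)>\phi(\pi^\circ)$. Applying (11) to $\pi,\pi^\circ$ shows that $\pi,\pi^*$ satisfy (11) strictly. The same reasoning applies on the right.

But the sum of $\phi$ over the two alignments is at most $2(p+t)$, which by (8) is the sum of the two bounds in (11). Consequently, on each side the two halves have types $\mathsf L$ and $\mathsf U$ and attain equality in both (9) and (11). We call them a *tight pair*.

A tight pair has exactly one substitution for each letter $\mathsf S$, located in the part (10), and no others. It has exactly $2G$ indels, so its gap rises monotonically from $0$ to $G$ and then falls to $0$. It has no edits outside the wall pins of the heavy gadget. In a heavy gadget the gap is zero at any pin of $\Pi$, since both halves pass through it. We conclude:

$(*)$ *If $\chi_\Pi\ne0$, a tight pair has no edit between a pin of $\Pi$ and the wall pin adjacent to that pin's stretch.*

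**Step 5: If $\chi(y)\ne0$, then $y$ is special.** Some $\chi_\Pi$ is nonzero, so tight pairs exist and $y$ copies $X$ outside the wall pins of the heavy gadgets. Call an outer mark *flat* if $y$ copies $X$ from the adjacent wall pin to that mark.

Suppose that the first outer mark of the heavy left gadget is flat. Then every mark of the family $(1,r+2)$ is flat. Let $\Pi_0$ be the pins of this family that lie on these copies. By $(*)$, any other choice for this family contributes zero to (5).

For every $\Pi$ not involving this family, Lemma 1(iii), applied between each wall pin and the next pin, gives $T(\Pi\cup\Pi_0)=T(\Pi)$. The remaining terms of (5) therefore cancel in pairs, a contradiction. By symmetry, none of the four outer marks of the heavy gadgets is flat.

Now take a tight pair. At a calm block among the last $H/2$ blocks of the preceding wall, the gap is zero, since $|W|>s+t$. At a calm block among the $H/2$ blocks following the first outer mark, the gap is $0$ or $g$. It is not $0$, because the mark is not flat. Between these blocks, the only edits are insertions of the $\mathsf L$ half and deletions of the $\mathsf U$ half. This gives an opening, and a closing is obtained symmetrically.

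In each part (10) the pair has exactly one edit, so $y$ agrees there with one of the two displayed sequences. There are no further edits. Thus $y$ is special.

**Step 6: The value on a special sequence.** Let $y$ be special. By (3), its two replaced gadgets are heavy. The others are not, so (6) applies. The four outer marks of the heavy gadgets are not flat, and $(*)$ gives $\chi(y)=\chi_\emptyset$.

In a replaced gadget, consider the two marks of index $1$ and the midpoints of the other stretches. All are quiet. The lower natural alignment has offsets in $[-2t,0]$ there, and the upper one is one block ahead. By (1) and (6), no other pins can be used. Passing from an upper pin to a later lower pin would need more than $t$ insertions. Hence (7) holds for $\chi_\emptyset$, with types defined by the natural pins.

By Lemma 2(ii), we may route a half through pins at all these positions. The natural alignments have minimum weight between consecutive pins on the same level, and also before the first pin and after the last. This follows from Lemma 1(ii), or from the fact that distinct sequences of equal length require $\phi\ge1$.

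So the minimum weights of types $\mathsf U$ and $\mathsf L$ are $P_{\mathsf U}$ and $P_{\mathsf L}$. A half that crosses between the pins of stretches $i-1$ and $i$ has weight at least
$$(a+b,a+b)+\sum_{l<i}L_l+\sum_{l>i}U_l.$$
This equals $Q_{i-1}$ or $Q_i$, because one of $L_i,U_i$ is zero. Every $Q_i$ is attained by a half of type $\mathsf C$. Now (7) becomes (4). ∎

## Appendix B: Proof of Lemma 6

We first check that $\Delta_1,\bar\Delta_1>0$. Let $u,\bar u$ be as in Definition 5 with $\alpha=\beta=0$. The map $z\mapsto zw_0$ injects the openings of excess $1$ for $\alpha=0$ into those for $\alpha=1$. Its image misses the opening $u\,0\,w_0^{H/2+1}$. Likewise, $\bar z\mapsto w_k\bar z$ misses the closing $w_k^{H/2+1}\,1\,\bar u$.

There are $R$ compositions $e=(e_1,\dots,e_m)$ of $p/2$ into positive parts. Put $\theta_0=0$ and $\theta_l=2(e_1+\dots+e_l)$. For $\varepsilon\in\{0,1\}^m$, let $\tau(e,\varepsilon)$ be the template whose $l$-th letter $\mathsf E$ is preceded by exactly $\theta_l-1+\varepsilon_l$ letters $\mathsf S$. Define
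$$\widetilde K(e,e')=\sum_{\varepsilon,\varepsilon'}(-1)^{|\varepsilon|+|\varepsilon'|}K\big(\tau(e,\varepsilon),\tau(e',\varepsilon')\big).$$
Since $\operatorname{rank}\widetilde K\le\operatorname{rank}K$, it suffices to prove that $\widetilde K$ is nonsingular.

**Reduction to walks.** Attach the old/new choices to the letters of the templates, so that the choices move with the letters when $\varepsilon$ changes. If the $l$-th $\mathsf E$ is old, both its weights are zero. Changing $\varepsilon_l$ then changes neither the set $\{Q_i\}$ nor $P_{\mathsf U},P_{\mathsf L}$, and the terms cancel. Only choices with $c=c'=m=t-2$ remain. By (3), they have $a=b=a'=b'=1$.

Fix the choices at the letters $\mathsf S$. Let $\sigma(\theta)$ count the new choices among the first $\theta$ of them, plus the old choices among the rest. The choices correspond bijectively to the sequences of $p$ steps $\pm1$ of $\sigma$, and
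$$\sigma(0)+\sigma(p)=p.\tag{12}$$

Write $\langle i,x\rangle=(i,i+x)$. The weight $Q$ after $l$ letters $\mathsf E$ and $\theta$ letters $\mathsf S$ is $\langle l+2,\sigma(\theta)\rangle$. For every $\varepsilon$, we have the *permanent* weights
$$\langle l+1,\sigma(\theta)\rangle,\qquad1\le l\le m,\quad\theta_{l-1}\le\theta<\theta_l.$$
Put $P_l=\langle l+1,\sigma(\theta_l)\rangle$ for $0\le l\le m$. For $l\ge1$, this is among the $Q_i$ when $\varepsilon_l=1$. Moreover, $P_{\mathsf U}=P_0$, and $P_{\mathsf L}$ is a second copy of $P_m$.

All remaining $Q_i$ can be ignored. Each is either at least a permanent weight or has first coordinate $t$, and every weight on the other side has a positive first coordinate.

For fixed $\sigma,\sigma'$, the sum over $\varepsilon,\varepsilon',Z,Z'$ is therefore an alternating sum over all subsets of the $m+2$ *optional* weights on each side. The summand indicates whether some available pair has sum at most $(t,p+t)$. The alternating sum vanishes unless this indicator depends on every optional weight.

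**Necessary conditions.** Suppose that the alternating sum is nonzero. Then no $P_l$ is at least a permanent weight, so for $1\le l\le m$,
$$\sigma(\theta_l)<\sigma(\theta)\qquad\text{for }\theta_{l-1}\le\theta<\theta_l.\tag{13}$$
Hence $\sigma(\theta_{l-1})-\sigma(\theta_l)=2d_l$ for an integer $d_l\ge1$, and the second coordinates of $P_0,\dots,P_m$ strictly decrease. Among the weights with first coordinate at most $l+1$, only $P_l$, and its copy when $l=m$, has the smallest second coordinate. The same holds on the right.

Put $\Sigma_l=\sigma(\theta_l)+\sigma'(\theta'_{m-l})$, so that $P_l+P'_{m-l}=\langle t,\Sigma_l\rangle$. The best possible partner of $P_l$ is $P'_{m-l}$, so $\Sigma_l\le p$. By (12), $\Sigma_0+\Sigma_m=2p$, so both equal $p$. All $\Sigma_l$ have the same parity.

For $0<l<m$, the permanent weights at $\theta_l-1$ and $\theta'_{m-l}-1$ add up to $\langle t,\Sigma_l+2\rangle$. This must exceed the budget, since otherwise the indicator is constant. Thus $\Sigma_l=p$ for all $l$, and
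$$d_l=d'_{m+1-l}\qquad(1\le l\le m).\tag{14}$$

**Sufficiency.** Conversely, assume (13) on both sides and (14). All $\Sigma_l$ are equal, and by (12) they equal $p$. The pairs within budget are exactly the $(P_l,P'_{m-l})$, including the copies.

One minus the indicator is then a product of $m+1$ functions of disjoint Boolean variables. Each has the form $1-xy$ or $1-x(y\vee z)$, and each has alternating sum $-1$. The alternating sum of the indicator is therefore $(-1)^m$.

**The rank.** Let $B(i,d)$ count the $\pm1$ walks of length $2i$ from $0$ that first reach $-2d$ at their last step. For a vector $d$ of $m$ positive integers, put $V(e,d)=\prod_lB(e_l,d_l)$. Counting the pairs of walks that satisfy (13) and (14) gives
$$\widetilde K(e,e')=(-1)^m\Delta_1^2\bar\Delta_1^2\sum_dV(e,d)\,V(\operatorname{rev}(e'),d),$$
where $\operatorname{rev}$ reverses a composition.

We have $B(i,i)=1$, and $B(i,d)=0$ for $d>i$. The columns of $V$ indexed by compositions of $p/2$ thus form an identity matrix. Hence $VV^{\mathsf T}$ is positive definite, and $\widetilde K$ is nonsingular. ∎
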